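# The Hardness of Adaptive Cut Selection in Mixed-Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The solver SCIP ranks cutting planes by a weighted sum of four measures. Experiments of Turner, Koch, Serrano and Winkler show that well-chosen instance-dependent weights improve performance, and that a learned policy recovers only part of this improvement. We ask whether any efficient method can compete with the best weights for each instance. For Gomory mixed-integer cuts read from the current tableau, with any fixed limit on the cuts per round, we show that none can unless P = NP. It is NP-hard to distinguish programs with $n$ variables that some fixed weights solve in $n$ rounds from programs on which every possible selection of cuts closes at most a $2^{-n}$ fraction of the gap in $2^n$ rounds. This holds with a single free weight, and with the optimal solution given as the incumbent. We also show that grid search has the optimal exponent. It finds a ball of good weights of radius $\delta$ with $O(\delta^{-3})$ runs, and under the strong exponential time hypothesis no algorithm lowers the exponent $3$.

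## 1 Introduction

We write a mixed-integer linear program (MILP) with rational data as

$$\min\{c^\top x \mid Ax\le b,\ x\in\mathbb R^n,\ x_i\in\mathbb Z\ \ \forall i\in\mathcal J\}, \tag{1}$$

where variable bounds are among the rows of $A$. Dropping integrality gives the linear programming (LP) relaxation, whose optimal solution we denote by $x^{LP}$. A *cut* is an inequality $\alpha^\top x\le\alpha_0$ that holds for all feasible solutions of (1) and fails at $x^{LP}$.

Solvers add cuts in rounds. In each round a separator proposes candidates, a selector keeps a few of them, and the LP is solved again. The selector of SCIP is controlled by four weights [1, 2].

Turner et al. [1] proposed choosing these weights per instance. On their MIPLIB instances, a separate grid search for each instance improved the root primal-dual difference by a median of 7.77%. Their graph neural network, which predicts weights from the instance, achieved a median of 1.7% on its training set. They concluded that a function producing good weights is hard to find.

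We study whether this difficulty is inherent. After scaling there are only three free parameters, so one might expect an algorithm that reads the instance to locate good values quickly. Failing that, one might expect a richer selector, such as a network that scores the cuts directly, to do at least as well as the best weighted sum. We show that both expectations fail in the worst case.

The paper proceeds as follows. Section 2 reviews earlier work, and Section 3 specifies the separator and the selectors. Section 4 states the main theorem, which is proved in Appendix A. Section 5 derives its consequences for learning and tuning.

## 2 Related Work

Weighted scoring with a parallelism filter is described by Achterberg [2], and Dey and Molinaro [3] survey the theoretical questions around cut selection. Tang, Agrawal and Faenza [4] train a policy to pick one Gomory cut from the current tableau in each round. Our setting is the mixed-integer form of theirs.

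Several negative results are known. Following the treatment of branching in [5], Turner et al. [1, Theorem 3.1] show that any finite grid misses all successful weights on some instances. Their proof uses a simplified one-parameter rule and three hand-designed candidates per round. The successful weights have a closed form, so a policy that reads the instance can find them. Balcan et al. [6] show that performance is piecewise constant in the weights and bound the sample complexity of learning them. Khalife and Lodi [7] give sample complexity lower bounds for learning to cut. Cheng and Basu [8] show that selecting cuts by LP bound improvement can give exponentially larger trees than selecting by efficacy. These results concern particular rules or the amount of training data.

The closest computational result is due to Sharma [9], who proves NP-hardness for several configuration problems. These include tuning a multiplier vector, shared across a training set, that defines one aggregated root cut, and tuning a scalar parameter in clustering. It is also hard to find short cutting plane refutations [10] and small branch-and-bound trees [11]. Our instances differ from the latter two in that a short cutting plane proof is always easy to find. Their difficulty comes entirely from having to select.

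Our construction borrows three ideas. Hiding a hard problem in the run of a standard optimisation routine follows Disser and Skutella [12]. Most of our constraints form a monotone system with a greatest element, as in [13, 14]. One gadget makes Gomory cuts imitate the slow convergence of bound propagation [15].

We make three contributions. First, we prove an exponential hardness gap between the best fixed weights and arbitrary selectors, for a standard separator. Second, we show that one free weight suffices, including in the simplified rule of [1]. Third, we determine the optimal exponent for finding weights to a given precision. We know of no earlier computational hardness result for choosing these weights.

## 3 Cut Selection with Gomory Cuts

### 3.1 The separator

An *optimal basis* is a set of $n$ linearly independent constraints, tight at $x^{LP}$, whose normals have $-c$ in their conic hull. In terms of their slacks $s_l\ge0$, each variable has a tableau row

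$$x_i+\sum_l\bar a_ls_l=x_i^{LP}.$$

A slack is *integral* if its constraint has integer data and involves only integer variables. Otherwise it is *continuous*.

Let $i\in\mathcal J$, suppose that $x_i^{LP}$ has fractional part $f>0$, and let $f_l$ be the fractional part of $\bar a_l$. The Gomory mixed-integer cut [16] of this row is the valid inequality

$$\sum_{s_l\text{ integral}}\min\Big\{\frac{f_l}{f},\frac{1-f_l}{1-f}\Big\}s_l+\sum_{s_l\text{ continuous}}\max\Big\{\frac{\bar a_l}{f},\frac{-\bar a_l}{1-f}\Big\}s_l\ \ge\ 1. \tag{2}$$

The *candidates* of a round are the cuts (2) of all fractional integer variables, written in terms of $x$. Selected cuts stay in the LP, and the others are discarded.

A run *solves* the instance once $x^{LP}$ is feasible for (1). The *gap* is the difference between the optimal value of (1) and the initial LP value. The increase in the LP value is the part of the gap that has been *closed*.

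### 3.2 The selectors

A *selector with limit $m$* is any rule that keeps at most $m$ candidates per round. It may depend on the whole instance and on the history of the run.

Given an incumbent $\hat x$, SCIP measures a cut by its directed cutoff distance, efficacy, integer support and objective parallelism:

$$\mathtt{dcd}=\frac{(\alpha^\top x^{LP}-\alpha_0)\,\|\hat x-x^{LP}\|}{|\alpha^\top(\hat x-x^{LP})|},\qquad \mathtt{eff}=\frac{\alpha^\top x^{LP}-\alpha_0}{\|\alpha\|},$$

$$\mathtt{isp}=\frac{|\operatorname{supp}\alpha\cap\mathcal J|}{|\operatorname{supp}\alpha|},\qquad \mathtt{obp}=\frac{|\alpha^\top c|}{\|\alpha\|\,\|c\|}.$$

The score of the cut is

$$\lambda_1\mathtt{dcd}+\lambda_2\mathtt{eff}+\lambda_3\mathtt{isp}+\lambda_4\mathtt{obp},\qquad \lambda\ge0,\quad \textstyle\sum_\ell\lambda_\ell=1. \tag{3}$$

The experiments of [1] use a *normalised* rule. It replaces $\mathtt{eff}$ by $\log^2(1+\mathtt{eff})/\log^2(1+\mathtt{eff}_{\max})$, with the maximum taken over the candidates, and treats $\mathtt{dcd}$ in the same way.

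The *weighted selector* keeps the $m$ candidates of highest score. To make it an algorithm, we let it evaluate scores in polynomial time with additive error at most $2^{-L}$, where $L$ is the encoding length of the instance. Ties are broken by any efficient rule.

For $S\subseteq\{1,2,3,4\}$, let $\Lambda_S$ be the set of weights in (3) that vanish outside $S$. The simplified rule of [1] is the case $S=\{3,4\}$.

SCIP also filters out candidates whose *parallelism* with a selected cut, the absolute cosine between their normals, exceeds a threshold $\rho<1$. In our instances every pair of candidates exceeds this threshold. The standard selector [1, Algorithm 1] is then the weighted selector with $m=1$. The experimental variant in [1], which refills the selection to ten cuts, is the case $m=10$.

## 4 Hardness of Adaptive Cut Selection

Throughout, $\varphi$ is a formula in conjunctive normal form (CNF) with $N$ variables and $K\ge1$ non-empty clauses.

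**Theorem 4.1.** *Fix $m\ge1$, $\rho<1$, and either rule (3) or its normalised form. Fix a set $S$ that contains $2$ or $4$ and has $d:=|S|-1\ge1$. There are a constant $\kappa>0$ and a polynomial-time algorithm with the following properties.*

*Given $\varphi$ with $N=dk$ and an integer $T>N$ in binary, the algorithm outputs a MILP $\mathsf P(\varphi,T)$ and its unique optimal solution $\hat x$. The number $n$ of variables is independent of $T$ and satisfies $N<n=O(N+K)$. With incumbent $\hat x$, and for every choice of optimal bases:*

1. *In the first $T$ rounds of any run, the LP optimum is unique and any two candidates have parallelism greater than $\rho$. Adding all candidates in every round solves the instance within $N+1$ rounds.*
2. *If $\varphi$ is satisfiable, then $\Lambda_S$ contains a $d$-dimensional ball of radius $\kappa2^{-k}$ on which the weighted selector solves the instance within $N+1$ rounds.*
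3. *If $\varphi$ is unsatisfiable, then every selector with limit $m$ closes at most a $1/T$ fraction of the gap in $T$ rounds.*

Part 3 places no restriction on how cuts are scored. It covers weights that change between rounds, negative weights, additional measures, non-linear rules and lookahead.

The central gadget is the following program, where $T\ge1$ and $0<\varepsilon<1/(2T)$:

$$\max\Big\{y-\frac{u+u'}{2T}\ \Big|\ y\le1-\varepsilon+\varepsilon(u-u'),\ \ y\le1-\varepsilon(u-u'),\ \ u,u'\ge0,\ \ y\in\mathbb Z\Big\}. \tag{4}$$

Averaging the two rows shows that $y\le0$ is valid. The tableau, however, produces the cuts $y\le u$, $y\le u'$, $2y\le u$, $2y\le u'$, and so on. The LP value of $y$ stays near $1$ for $T$ rounds.

The instance $\mathsf P(\varphi,T)$ has one stage for each Boolean variable. A stage offers $m+1$ cuts, each of which would send one integer variable to $0$ at once. As soon as any are selected, the remaining variables of the stage become subject to copies of (4). The selection is therefore irrevocable for $T$ rounds, and it encodes a truth value. The cut that closes the gap is offered only when these truth values satisfy $\varphi$.

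To let fixed weights express any assignment, we make the coefficients of later cuts depend on earlier selections. The comparisons of scores then carry out a binary search on each free weight.

## 5 Consequences for Learning and Tuning

Fix $m$, $S$ and the scoring rule as in Theorem 4.1. Instances in this section come with an optimal incumbent. We call an instance *tunable* if the weighted selector solves it within $n$ rounds for some $\lambda\in\Lambda_S$.

In the proofs we pad $\varphi$ with unused variables so that $d$ divides $N$, and we take $T=2^n$. By Lemma A.3, the cuts of the first $T$ rounds have polynomial encoding length. A run can thus be simulated in time polynomial in $L$ and the number of rounds.

### 5.1 Learning a selector

**Corollary 5.1.** *It is NP-hard to distinguish tunable instances from instances on which every selector with limit $m$ closes at most a $2^{-n}$ fraction of the gap in $2^n$ rounds.*

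*Proof.* Apply parts 2 and 3 of Theorem 4.1 to $\mathsf P(\varphi,2^n)$. ∎

The exponential time hypothesis (ETH) implies that 3-SAT cannot be decided in time $2^{o(N+K)}$ [18].

**Corollary 5.2.** *Consider a selector with limit $m$ that closes half of the gap on every tunable instance.*

1. *It cannot do so in total time polynomial in $L$, unless $\mathrm P=\mathrm{NP}$.*
2. *It cannot do so in polynomially many rounds with decisions computed by polynomial-size circuits, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
3. *It cannot do so in total time $2^{o(n)}L^{O(1)}$, unless ETH fails.*

*Proof.* For a 3-CNF formula $\varphi$, the instance $\mathsf P(\varphi,2^n)$ has $n=O(N+K)$ and $L=n^{O(1)}$. Run the selector for its allotted time or number of rounds. For large $n$ this is fewer than $2^n$ rounds. By Theorem 4.1, half of the gap is closed if and only if $\varphi$ is satisfiable. ∎

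The second statement applies to neural networks of polynomial size and precision, however they were trained. The network may output weights, as in [1], or choose the cuts itself, as in [4].

### 5.2 Searching for weights

Suppose that $\Lambda_S$ contains a ball of radius $\delta$ whose weights all solve the instance within $n$ rounds. A grid with $O(\delta^{-d})$ points meets this ball, so that many runs suffice to find successful weights.

The strong exponential time hypothesis (SETH) implies that for no $\eta>0$ can CNF satisfiability be decided in time $2^{(1-\eta)N}|\varphi|^{O(1)}$ [17].

**Corollary 5.3.** *Assume SETH and let $0<\eta<d$. No algorithm, given $\delta$ and an instance with such a ball, can in time $\delta^{-(d-\eta)}L^{O(1)}$ output weights of polynomial encoding length that close half of the gap within $n$ rounds.*

*Proof.* Run the algorithm on $\mathsf P(\varphi,2^n)$ with $\delta=\kappa2^{-k}$, stopping it at its time bound. Simulate $n$ rounds with any weights it returns. By Theorem 4.1, this closes half of the gap exactly when $\varphi$ is satisfiable. The total time is $2^{(1-\eta/d)N}|\varphi|^{O(1)}$. ∎

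The optimal exponent is therefore $3$ for the full rule and $1$ for the simplified rule of [1]. Under SETH, neither Bayesian optimisation nor direct access to the constraint matrix can lower it.

## 6 Conclusion

We showed that, unless P = NP, no efficient selector with a fixed cut limit competes with the best instance-dependent weights. Under SETH, the search for these weights admits no better exponent than that of a grid.

These are worst-case statements about a pure cutting plane method with exact LP solutions. The instances have large coefficients, and we do not claim that they explain the behaviour observed on MIPLIB.

Three questions remain. First, our proof uses the fact that rejected cuts are discarded. A selector that stores them and adds them later solves our instances with two rounds per stage, so a persistent cut pool requires a different construction. Second, we do not know whether the exponential gap persists with small coefficients. Third, among sets of at least two measures, the only one not covered by Theorem 4.1 is $\{\mathtt{dcd},\mathtt{isp}\}$.

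## A Proof of Theorem 4.1 from Section 4

We first define the instance. We then describe every possible run, and finally determine the run of the weighted selector.

### A.1 The instance

Choose a positive integer $Q$ with $Q^2/(Q^2+68)>\rho$. A small rational constant $\sigma\in(0,1/3]$ is fixed in Lemma A.7, and a sufficiently large integer constant $C_0$ is fixed after it. Neither depends on $\varphi$ or $T$. Put

$$n=4(m+1)N+3N+K+8,\qquad H=C_02^knT,$$

$$\varepsilon=H^{-1},\qquad\gamma=H^{-3},\qquad M=7mKH.$$

Let $\ell_0=2$ if $2\in S$, and $\ell_0=4$ otherwise. Divide the *stages* $1,\dots,N$ into $d$ consecutive blocks of length $k$, one for each $\ell\in S\setminus\{\ell_0\}$. The stages in the block of $\ell$ have *type* $\ell$. Every type lies in $\{1,3,4\}$.

The instance has two kinds of *nodes*.

- **Switches.** Stage $i$ has a set $V_i$ of $m+1$ switches, namely $a_i$, $b_i$ and $m-1$ *fillers*. There is one further switch $R$.
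- **Auxiliary nodes.** Stage $i$ has a gate $G_i$ and two literals $X_i,\bar X_i$, which we identify with the literals of the $i$-th variable of $\varphi$. Each clause $C$ is also a node.

The $n$ variables are as follows.

- There are six shared integer variables $q_1,\dots,q_6\le0$.
- Every switch $j$ has a free integer variable $p_j$ and a continuous variable $w_j\ge0$.
- Every switch $j\ne R$ also has continuous variables $u_j,u'_j\ge0$.
- Every auxiliary node $j$ has a free continuous variable $g_j$.

The shared variables control the cut measures through four vectors, each of squared norm $66+Q^2$:

$$v^0=(6,1,5,2,0,Q),\qquad v^1=(5,1,6,2,0,Q),$$

$$v^3=(6,1,3,2,4,Q),\qquad v^4=(6,2,5,1,0,Q).$$

Set $v_{b_i}=v^\ell$ if stage $i$ has type $\ell$, and $v_j=v^0$ for all other switches. We abbreviate

$$y_j=p_j+v_j^\top q,\quad z_j=y_j-w_j\quad\text{for switches},\qquad z_j=Hg_j\quad\text{for auxiliary nodes},$$

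and put $z_{G_0}=0$.

Let $t_{b_i}=2$, and let $t_j=4$ for fillers. If stage $i$ is at position $\pi\in\{1,\dots,k\}$ in its block, let $t_{a_i}$ be the affine expression

$$t_{a_i}=2+\sigma\Big(1+2^{-\pi}+\sum_{l=1}^{\pi-1}2^{-l}\big(1-2z_{X_{i-\pi+l}}\big)\Big). \tag{5}$$

Finally, define constants $\hat z_R=0$ and $\hat z_j=-v_{j,1}H$ for the other switches. Put $\hat z_j=-6H$ for gates, and $\hat z_j=-6mH$ for literals and clauses.

Every switch has the constraint

$$y_j\le1. \tag{6}$$

For each stage $i$ and each $j\in V_i$ we impose

$$y_j-\gamma w_j\le1-\gamma t_j+\tfrac12z_{G_{i-1}}, \tag{7}$$

$$y_j\le1-\varepsilon+\varepsilon(u_j-u'_j)+\tfrac12z_{G_i}, \tag{8}$$

$$y_j\le1-\varepsilon(u_j-u'_j)+\tfrac12z_{G_i}. \tag{9}$$

The auxiliary nodes satisfy the following constraints, in which a minimum stands for one row per argument:

$$\begin{aligned}
z_{G_i}&\le\min\Big\{\tfrac12,\ \min_{j\in V_i}z_j\Big\}, & z_C&\le\min_{Y\in C}z_Y,\\
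z_{X_i}&\le\min\Big\{\tfrac12,\sum_{j\in V_i\setminus\{a_i\}}z_j\Big\},\quad & z_{\bar X_i}&\le\min\Big\{\tfrac12,\sum_{j\in V_i\setminus\{b_i\}}z_j\Big\}.
\end{aligned} \tag{10}$$

The switch $R$ is linked to the other nodes by

$$y_R-\gamma w_R\le1+\frac1M\Big(\sum_Cz_C-\frac14\Big), \tag{11}$$

$$z_j\le\hat z_j+Mz_R\quad\text{for all nodes }j\ne R,\qquad q_1\le-H+Mz_R. \tag{12}$$

The instance $\mathsf P(\varphi,T)$ minimises $-F$, where

$$F=\sum_{j\text{ switch}}(z_j-w_j)+\sum_{j\text{ auxiliary}}g_j-\frac1{2T}\sum_{\substack{j\text{ switch}\\ j\ne R}}(u_j+u'_j)+\sum_{l=1}^6q_l+Hq_2. \tag{13}$$

It can be written down in time polynomial in $|\varphi|$ and $\log T$.

### A.2 The possible runs

We say that the LP is in a *state* if, for some $0\le i^*\le N$, the added cuts are exactly the following.

- Each stage $i\le i^*$ has a non-empty set of *winners*. For each winner $j$, one cut $ty_j\le w_j$ with a constant $t\ge1$ has been added.
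- The other switches of these stages are *losers*. A loser $j$ has counters $h_j,h'_j\ge0$ with $h_j-h'_j\in\{0,1\}$ and $h_j+h'_j\le T$. Its cuts are $ly_j\le u_j$ for $l=1,\dots,h_j$ and $ly_j\le u'_j$ for $l=1,\dots,h'_j$.

The switches of stage $i^*+1$ are *active*, and those of later stages are *waiting*. The literal $X_i$ is *set* if all of $V_i\setminus\{a_i\}$ are winners, and $\bar X_i$ is set if all of $V_i\setminus\{b_i\}$ are winners. The switch $R$ is *ready* if every clause contains a set literal. The initial LP is the state with $i^*=0$.

To a state we associate the point $\bar x$ with $q=0$, $w=0$ and the node values in Table 1. For losers we put $u_j=h_jy_j$ and $u'_j=h'_jy_j$. All other $u_j,u'_j$ are zero.

A *rule* for a node is a row of (6)–(12), or an added cut, with that node on its left-hand side.

| Node | Value $\bar z_j$ | Tight rules |
|---|---|---|
| Winner | $0$ | its cut |
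| Gate $G_i$ | $0$ if $i\le i^*$, otherwise $1/2$ | at least one in (10) |
| Literal | $0$ if set, otherwise $1/2$ | one in (10) |
| Clause | minimum over its literals | at least one in (10) |
| Active switch | $1-\gamma t_j$ | (7) |
| Loser with $h_j=h'_j$ | $1-\varepsilon$ | (8) |
| Loser with $h_j=h'_j+1$ | $1/(1+\varepsilon)$ | (9) |
| Waiting switch, or $R$ not ready | $1$ | (6) |
| $R$ ready | $1-1/(4M)$ | (11) |

*Table 1: The point $\bar x$. The tight inequalities $h_jy_j\le u_j$ and $h'_jy_j\le u'_j$ of a loser are treated separately below.*

**Lemma A.1.** *The point $\bar x$ is LP feasible, with tight rules as in Table 1. The right-hand side of each listed rule involves no nodes other than winners and auxiliary nodes from earlier lines of the table.*

*Proof.* Literals have value $0$ or $1/2$, so (5) gives

$$2+\sigma<t_{a_i}<2+2\sigma. \tag{14}$$

In particular $2\le t_j\le4$ for every $j\in V_i$.

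The right-hand side of (7) exceeds $1$ for waiting switches. For winners, losers and active switches it equals $1-\gamma t_j$. Since $1-4\gamma>1/(1+\varepsilon)>1-\varepsilon$, the row holds and is tight exactly for active switches.

For active and waiting switches, the right-hand sides of (8) and (9) exceed $1$. For winners they are positive. For a loser with $h_j=h'_j$ they are $1-\varepsilon$ and $1$. For a loser with $h_j=h'_j+1$ they are $(1+\varepsilon-\varepsilon^2)/(1+\varepsilon)$ and $1/(1+\varepsilon)$. A loser has $y_j>0$, so its inequalities with $l<h_j$ or $l<h'_j$, respectively, are slack.

Every switch other than a winner has value greater than $1/2$. Hence each auxiliary node equals its minimum in (10), and any row of (10) containing such a switch is slack.

The sum $\sum_Cz_C$ is $0$ if $R$ is ready and at least $1/2$ otherwise, which settles (11). Row (6) is immediate. Every right-hand side in (12) is at least $-6mH+M-1/4>1$, so these rows are slack. ∎

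For losers, put $\tilde u_j=u_j-h_jy_j$ and $\tilde u'_j=u'_j-h'_jy_j$. For the other switches $j\neq R$, put $\tilde u_j=u_j$ and $\tilde u'_j=u'_j$. The tight constraints not listed in Table 1 are exactly the *sign constraints*

$$w\ge0,\qquad\tilde u\ge0,\qquad\tilde u'\ge0,\qquad q\le0.$$

**Lemma A.2.** *In every state, $\bar x$ is the unique LP optimum. Every optimal basis consists of all sign constraints and one listed rule for each node.*

*Proof.* The listed rule of a loser can be rewritten as

$$y_j\le1-\varepsilon+\varepsilon(\tilde u_j-\tilde u'_j)+\tfrac12z_{G_i}\qquad\text{if }h_j=h'_j, \tag{15}$$

$$y_j\le\frac{1+\varepsilon(\tilde u'_j-\tilde u_j)+\frac12z_{G_i}}{1+\varepsilon}\qquad\text{if }h_j=h'_j+1. \tag{16}$$

Let $\varepsilon_j$ be the coefficient of $\tilde u_j-\tilde u'_j$ on the right, so that $|\varepsilon_j|\le\varepsilon$. Define $\tilde z_j=z_j-\varepsilon_j(\tilde u_j-\tilde u'_j)$ for losers, and $\tilde z_j=z_j$ for all other nodes. Then $(\tilde z,w,\tilde u,\tilde u',q)$ is a system of linear coordinates.

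By Lemma A.1, every listed rule has the form

$$\tilde z_j+\mu w_j\le\bar z_j+\sum_{j'\text{ earlier}}\omega_{j'}(\tilde z_{j'}-\bar z_{j'}),\qquad\mu\ge0,\quad\omega_{j'}\ge0, \tag{17}$$

where the term $\mu w_j$ is absent for auxiliary nodes.

In these coordinates, $F$ has positive coefficients on $\tilde z$ and $q$, and negative coefficients on $w,\tilde u,\tilde u'$. Only losers need checking. Put $\chi=1-(h_j+h'_j)/(2T)\in[1/2,1]$. A loser contributes

$$\chi\tilde z_j+(\chi-2)w_j+\Big(\chi\varepsilon_j-\frac1{2T}\Big)\tilde u_j+\Big(-\chi\varepsilon_j-\frac1{2T}\Big)\tilde u'_j,$$

and the signs are as claimed because $\varepsilon<1/(2T)$.

Induction down Table 1, using (17), gives $\tilde z\le\bar z$ at every feasible point. Together with the sign constraints, this shows that $\bar x$ is the unique maximiser of $F$.

The gradient of $F$ lies in the cone of the normals of any optimal basis. Among tight constraints, only a listed rule for $j$ has a positive $\tilde z_j$-coefficient. Only the corresponding sign constraint has a negative coefficient on $w_j$, $\tilde u_j$ or $\tilde u'_j$, or a positive coefficient on $q_l$. The basis therefore contains a rule for every node and every sign constraint. These are already $n$ constraints. ∎

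**Lemma A.3.** *In a state, for every optimal basis, the candidates are exactly:*

- *$t_jy_j\le w_j$ for each active switch $j$, with $t_j$ evaluated at $\bar x$;*
- *$(h_j+1)y_j\le u_j$ for each loser with $h_j=h'_j$;*
- *$(h'_j+1)y_j\le u'_j$ for each loser with $h_j=h'_j+1$;*
- *$t_Ry_R\le w_R$ if $R$ is ready, where $t_R:=1/(4M\gamma)\ge H$.*

*Proof.* Since $q=0$, the fractional integer variables are the $p_j$ of the switches just listed. Each has value $f=\bar z_j\in(0,1)$.

Substitute the basis rules (17) in the order of Table 1. For each auxiliary node, this expresses $\bar z_j-z_j$ as a non-negative combination of winners' variables $w$, slacks of winners' cuts, and slacks of rows in (10). All of these are continuous.

Substituting into the listed rule of a fractional switch gives its tableau row

$$p_j+v_j^\top q+\Sigma^+-\Sigma^-=f.$$

Here $\Sigma^+$ and $\Sigma^-$ are non-negative combinations of disjoint sets of continuous basis slacks, and

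$$\Sigma^-=\begin{cases}\gamma w_j&\text{for (7) and (11)},\\ \varepsilon\tilde u_j&\text{for (15)},\\ \varepsilon\tilde u'_j/(1+\varepsilon)&\text{for (16)}.\end{cases}$$

The slacks $-q_l$ are integral and have integer coefficients, so they vanish from (2). The cut is $\Sigma^+/f+\Sigma^-/(1-f)\ge1$. Eliminating $\Sigma^+=f-y_j+\Sigma^-$ turns it into

$$(1-f)\,y_j\le\Sigma^-.$$

Inserting $f$ from Table 1 gives the four cases. Finally, $t_R=H^2/(28mK)\ge H$ for large $C_0$. ∎

Selecting a loser's cut increases one of its counters by one. Selecting some active cuts makes those switches winners and the rest of their stage losers. Hence, **after each of the first $T$ rounds of any run, the LP is in a state unless the cut of $R$ has been selected.**

Define $\hat x$ by $z=\hat z$, $w=u=u'=0$ and $q=(-H,0,0,0,0,0)$. Then $\hat p_R=6H$, and all other $\hat p_j$ are zero.

**Lemma A.4.** *The point $\hat x$ is the unique optimal solution of $\mathsf P(\varphi,T)$, and any round that selects the cut of $R$ solves the instance. In every state, at most a $1/T$ fraction of the gap is closed.*

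*Proof.* The point $\hat x$ satisfies integrality, the bounds, (6), (10) and (12) by inspection. At $\hat x$ we have $\gamma t_j\le\gamma(4+12mH)\le1$ for all $j\in V_i$. The right-hand sides of (7)–(9) are therefore at least $-3H$, while their left-hand sides are at most $-5H$. Row (11) holds because $6mKH+1/4\le M$. Thus $\hat x$ is feasible and satisfies every valid cut.

The cut of $R$ implies $z_R\le0$. By (12), it then implies $z\le\hat z$ and $q_1\le-H$. From (13), $\hat x$ is the unique LP optimum once this cut has been added.

Now add all candidates in every round. Each round sets both literals of the active stage, so $R$ is ready after at most $N$ rounds. Its cut is added in the next round. As all added cuts are valid, $\hat x$ is the unique optimal solution of the MILP.

From the initial LP optimum to $\hat x$, every $z_j$ decreases and $q_1$ decreases by $H$. The gap is therefore at least $H$. From the initial LP optimum to any state, each node value lowers $F$ by at most $1$, and each pair $u_j,u'_j$ lowers it by at most $1/2$. The fraction closed is at most $n/H\le1/T$. ∎

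### A.3 The run of the weighted selector

Every candidate says that $ty_j$ is at most one continuous variable. We call $t\ge1$ its *slope*. After scaling, its normal has entry $1$ at $p_j$, the vector $v_j$ at $q$, and entry $-1/t$ at that continuous variable. The reciprocal of its norm is

$$e(t):=(67+Q^2+t^{-2})^{-1/2},$$

which has positive derivative.

A state is *fresh* if no loser's cut has been added. Constants hidden in $O(\cdot)$ below depend only on $m$ and $Q$.

**Lemma A.5.** *In a fresh state, the candidate of switch $j$ with slope $t$ satisfies*

$$\mathtt{eff}=e(t)+O(n/H),\qquad\mathtt{obp}=v_{j,2}\,e(t)+O(n/H).$$

*Its integer support is $7/8$ if $v_j=v^3$, and $6/7$ otherwise. If $j\ne R$, then*

$$\mathtt{dcd}=\sqrt{37}/v_{j,1}+O(n/H).$$

*Proof.* In a fresh state $w=u=u'=0$, so the violation is $f=\bar z_j\in[1-1/H,1]$. This gives the efficacy. In the original variables, the gradient of $F$ is $H$ times the unit vector of $q_2$, plus a vector of norm $O(n)$. This gives the objective parallelism. The integer support is read off from the normal.

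The point $\hat x$ has $\hat q_1=-H$ and $\hat p_R=6H$, and its other coordinates are $O(1)$. Hence $\|\hat x-\bar x\|=\sqrt{37}H+O(n)$. For $j\ne R$, the inner product of the normal with $\bar x-\hat x$ is $f+v_{j,1}H$. This gives the directed cutoff distance. ∎

**Lemma A.6.** *There are constants $\eta\in(0,1/2)$ and $\beta_1,\beta_3,\beta_4>0$, and smooth functions $E,P$ on $[2,3]$ that vanish at $2$ and have positive derivatives, such that the following hold in every fresh state. None of these depends on $\sigma$.*

1. *If $\lambda_{\ell_0}\ge1-\eta$, the candidates present are ranked in this order: $R$, active fillers, the active pair $a_i,b_i$, losers.*
2. *If $R$ is not ready and the active stage $i$ has type $\ell$, then the score of $a_i$ minus that of $b_i$ is $D_\ell(\lambda,t_{a_i})+O(n/H)$, where*

$$D_\ell(\lambda,t):=\lambda_2E(t)+\lambda_4P(t)-\beta_\ell\lambda_\ell.$$

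*Proof.* Errors in evaluating scores are at most $2^{-L}\le1/H$, and we absorb them into $O(n/H)$.

The slopes of the four classes are, respectively, at least $H$, equal to $4$, in $[2,3]$, and equal to $1$. If $\ell_0=4$, no stage has type $4$, so $v_{j,2}=1$ for all switches. Thus for either value of $\ell_0$, measure $\ell_0$ equals $e(t)+O(n/H)$.

For large $C_0$, this measure separates the four classes by a positive constant. The same holds for normalised efficacy, because all efficacies lie between two positive constants. All other measures are bounded, except for the unnormalised $\mathtt{dcd}$ of $R$, which only raises the score of $R$. Part 1 follows for small $\eta$.

For part 2, apply Lemma A.5 with

$$P(t)=e(t)-e(2),\qquad\beta_3=\tfrac1{56},\qquad\beta_4=e(2).$$

For rule (3), take $E=P$ and $\beta_1=\sqrt{37}/30$. For the normalised rule, take

$$E(t)=\frac{\log^2(1+e(t))-\log^2(1+e(2))}{\log^2(1+e(t_{\max}))},\qquad\beta_1=1-\frac{\log^2(1+\sqrt{37}/6)}{\log^2(1+\sqrt{37}/5)}.$$

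Here the largest slope $t_{\max}$ is $4$ if $m>1$, and $t$ if $m=1$. In both cases $E'>0$.

The formula for $\beta_1$ uses the fact that in a stage of type $1$ the largest $\mathtt{dcd}$ is $\sqrt{37}/5+O(n/H)$. In a stage of another type, $a_i$ and $b_i$ have the same $\mathtt{dcd}$ up to $O(n/H)$, both before and after normalisation. ∎

**Lemma A.7.** *The constant $\sigma$ can be chosen so that the following holds for some constant $c_0>0$. For any numbers $\theta_\ell\in[2+\sigma/2,\,2+3\sigma]$, $\ell\in S\setminus\{\ell_0\}$, there is a vector $\lambda(\theta)\in\Lambda_S$ such that:*

1. *$\lambda_{\ell_0}(\theta)\ge1-\eta/2$, and $\lambda_\ell(\theta)\ge c_0$ for all $\ell\in S$;*
2. *for $\ell\in S\setminus\{\ell_0\}$ and $t\in[2,3]$, the number $D_\ell(\lambda(\theta),t)$ has the sign of $t-\theta_\ell$ and absolute value at least $c_0|t-\theta_\ell|$.*

*Proof.* Put $\tilde\lambda_{\ell_0}=1$, and $\tilde\lambda_\ell=0$ for $\ell\notin S$. If $4\in S\setminus\{\ell_0\}$, then $\ell_0=2$, and we put

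$$\tilde\lambda_4=\frac{E(\theta_4)}{\beta_4-P(\theta_4)}.$$

For $\ell\in S\cap\{1,3\}$, put

$$\tilde\lambda_\ell=\frac{\tilde\lambda_2E(\theta_\ell)+\tilde\lambda_4P(\theta_\ell)}{\beta_\ell}.$$

Then $D_\ell(\tilde\lambda,\theta_\ell)=0$ for every type $\ell$. The functions $E$ and $P$ vanish at $2$ and have positive derivatives. For small $\sigma$, each $\tilde\lambda_\ell$ with $\ell\in S\setminus\{\ell_0\}$ therefore lies between two positive constant multiples of $\sigma$.

Scale $\tilde\lambda$ to have sum $1$ and call the result $\lambda(\theta)$. Fixing $\sigma$ small enough gives part 1. The derivative of $D_\ell(\lambda(\theta),t)$ in $t$ is at least $\frac12\min_{[2,3]}\min\{E',P'\}>0$, which gives part 2. ∎

We now combine the lemmas.

*Proof of Theorem 4.1.* **Part 1.** Uniqueness of the LP optimum follows from Lemmas A.2–A.4. The run that adds all candidates was described in the proof of Lemma A.4. Two candidates belong to different switches, so their normals have inner product $v_j^\top v_{j'}\ge Q^2$. Their squared norms are at most $Q^2+68$, and their parallelism therefore exceeds $\rho$.

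**Part 2.** Take a satisfying assignment, and let $\xi_{\ell,1},\dots,\xi_{\ell,k}\in\{0,1\}$ be its values in the block of type $\ell$. Put

$$\theta_\ell=2+\sigma\Big(1+\sum_{l=1}^k2^{-l}\xi_{\ell,l}+2^{-k-1}\Big).$$

For a small constant $\kappa$, the $d$-dimensional ball of radius $\kappa2^{-k}$ around $\lambda(\theta)$ lies in $\Lambda_S$ and satisfies $\lambda_{\ell_0}\ge1-\eta$. Let $\lambda$ be in this ball.

We claim that, until $R$ is ready, round $i$ sets the true literal of the $i$-th variable and leaves the state fresh. Suppose this holds for the earlier rounds, and let stage $i$ have type $\ell$ and position $\pi$. By Lemma A.6, the selector keeps the $m-1$ fillers and the better of $a_i$ and $b_i$. The state therefore stays fresh. By (5),

$$t_{a_i}=2+\sigma\Big(1+\sum_{l<\pi}2^{-l}\xi_{\ell,l}+2^{-\pi}\Big).$$

It follows that

$$t_{a_i}\le\theta_\ell-\sigma2^{-k-1}\ \text{ if }\xi_{\ell,\pi}=1,\qquad t_{a_i}\ge\theta_\ell+\sigma2^{-k-1}\ \text{ if }\xi_{\ell,\pi}=0.$$

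The score of $a_i$ minus that of $b_i$ is

$$D_\ell(\lambda(\theta),t_{a_i})+O(\kappa2^{-k})+O(2^{-k}/C_0).$$

By Lemma A.7, the first term has absolute value at least $c_0\sigma2^{-k-1}$. For small $\kappa$ and large $C_0$ it determines the sign. If $\xi_{\ell,\pi}=1$, then $b_i$ is selected and $X_i$ is set. Otherwise $a_i$ is selected and $\bar X_i$ is set. This proves the claim.

The switch $R$ is therefore ready after at most $N$ rounds. Its cut ranks first in the next round, and solves the instance by Lemma A.4.

**Part 3.** With limit $m$, each stage has at most $m$ winners among its $m+1$ switches. Setting both $X_i$ and $\bar X_i$ requires all $m+1$. The set literals therefore form a consistent partial assignment. If $\varphi$ is unsatisfiable, $R$ is never ready in the first $T$ rounds. The LP is then still in a state after round $T$, and Lemma A.4 bounds the fraction of the gap closed. ∎

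Fixed weights need many digits to encode an assignment. If the weights may change between rounds, constant precision is enough.

**Corollary A.8.** *There are two fixed rational vectors $\lambda^0,\lambda^1\in\Lambda_S$ for which the following two cases are NP-hard to distinguish:*

- *some round-by-round choice between $\lambda^0$ and $\lambda^1$ solves the instance within $n$ rounds;*
- *every selector with limit $m$ closes at most a $2^{-n}$ fraction of the gap in $2^n$ rounds.*

*Proof.* Apply Lemma A.7 with all $\theta_\ell=2+\sigma/2$, and again with all $\theta_\ell=2+3\sigma$. Let $\lambda^0$ and $\lambda^1$ be sufficiently close rational approximations in $\Lambda_S$ of the two resulting vectors.

By (14), every $t_{a_i}$ lies between these two thresholds, at distance at least $\sigma/2$ from each. By Lemmas A.6 and A.7, for large $C_0$, a round with $\lambda^0$ sets $\bar X_i$ and a round with $\lambda^1$ sets $X_i$, as long as $R$ is not ready. Both vectors keep the state fresh and select the cut of $R$ once it is ready. Thus any satisfying assignment gives a sequence that solves $\mathsf P(\varphi,2^n)$ within $N+1$ rounds. For unsatisfiable $\varphi$, part 3 of Theorem 4.1 applies. ∎
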